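\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Minimax rates for stochastic shape models\\ by flipping one sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic shape model describes a network by merging the tiles of a $k$-block model into $s$ shapes, each with one edge probability. We give a short, self-contained proof of the minimax rates stated by Verdeyme and Olhede for this model and for H\"older graphons. The existing proofs rest on covering numbers, Varshamov--Gilbert packings and Fano's inequality. We use none of these. All our lower bounds come from one two-point inequality, applied to a single edge probability, and the logarithm in the clustering rate comes from an explicit sign matrix. The argument covers both unrestricted and equal block sizes. It also removes the condition $n>k^2-s$: on $n$ nodes, the rate is $k^2/n^2+(\log k)/n$ for every $s\ge2$.
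\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the two main results of \citet{VO}, their Theorems 2.2 and 2.3. The first is the minimax rate for the edge probabilities of a \textit{stochastic shape model}. The second is the corresponding rate for a H\"older-smooth graphon.

Both results build on the analysis of the stochastic block model by \citet{GLZ}, which is the closest earlier work. There, the upper bound splits the error into three random terms, controlled by a covering argument and by the inequalities of Hoeffding and Bernstein. \citet{VO} carry this over to shapes, and \citet{DO} extend it to decorated graphs. The harder part is the lower bound, and in particular the clustering rate $(\log k)/n$, for which \citet{VO} refer to the construction of \citet{GLZ}. That construction selects well-separated rows for the connectivity matrix, extracts an exponentially large packing from the set of labellings, and applies Fano's inequality. The same scheme underlies the extensions of \citet{GLMZ}, \citet{KTV} and \citet{KLTZ}. It is also the one outlined in the survey of \citet{GM}, the most concise account we know.

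We replace it with one formula. Give each node $i$ a \textit{string} $x^i\in\{-1,1\}^m$ and a \textit{pointer} $a_i\in\{1,\dots,m\}$, uniformly at random, and let
\begin{equation}\label{idea}
\theta_{ij}=\tfrac12+\delta\,x^i(a_j)\,x^j(a_i).
\end{equation}
This model has two shapes and $m2^m$ blocks, so $m$ can be of order $\log k$. Reversing the one sign $x^i(a_j)$ preserves the prior, moves $\theta_{ij}$ by $2\delta$, and affects only about $n/m$ edge variables. If $\delta^2$ is a small multiple of $m/n$, the data cannot reliably detect the change. Every entry is therefore estimated with mean squared error at least of order $m/n$, which is the clustering rate. Reversing the sign of one tile in a random block model gives the other term, $k^2/n^2$, in the same way.

The tools around \eqref{idea} are classical. Testing one coordinate at a time is the method of \citet{Assouad}; see \citet[Chapter 2]{Tsybakov}. \citet{ZZ} change the label of one node to bound misclassification rates, and \citet{CMSW}, for example, reduce graphon estimation to a single entry in order to prove low-degree bounds. Binary rows of amplitude $\sqrt{(\log k)/n}$ already appear in \citet{GLZ}, as does the embedding of block models into smooth graphons. The map $(x,a)\mapsto x(a)$ is the index function of communication complexity. Our upper bound is the standard argument for least squares over a union of subspaces \citep[compare][]{KLTZ}, with the Gaussian linearization used by \citet{HKZ}. Our contribution is the observation that \eqref{idea} reduces the whole clustering rate to a two-point comparison.

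Section 2 fixes the model and states the theorems. Section 3 derives them from three lemmas. The appendices prove the lemmas and give the details for equal blocks and for smooth graphons.

\section{Modelling assumptions and main results}

\subsection{Latent variable models}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We identify a symmetric $n\times n$ matrix with zero diagonal with a vector indexed by the unordered pairs $e=\{i,j\}$, and write $\|\cdot\|$ for the Euclidean norm of that vector. Given such a matrix $\theta$ with entries in $[0,1]$, we observe independent edge variables $A_e\sim\operatorname{Bernoulli}(\theta_e)$. The loss of an estimator $\hat\theta$ is
\[
\ell(\hat\theta,\theta)=\frac1{n^2}\sum_{i,j\in[n]}(\hat\theta_{ij}-\theta_{ij})^2=\frac2{n^2}\|\hat\theta-\theta\|^2 .
\]
We take $\hat\theta$ to be symmetric with zero diagonal, since projecting onto such matrices cannot increase the loss.

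In the graphon model, $\theta_{ij}=f(\xi_i,\xi_j)$ for $i\ne j$, where $f:[0,1]^2\to[0,1]$ is symmetric and the unobserved $\xi_i$ are independent and uniform on $[0,1]$. For $\alpha,M>0$, put $r=\lceil\alpha\rceil-1$. The class $\mathcal H(\alpha,M)$ consists of the graphons whose partial derivatives of orders $1,\dots,r$ are bounded by $M$, and whose partial derivatives $g$ of order $r$ satisfy $|g(p)-g(p')|\le M|p-p'|^{\alpha-r}$. For $\alpha\le1$ this is the condition in \citet{VO}. For $\alpha>1$ we use derivatives, as usual, because the same condition on $f$ itself would leave only constants.

\subsection{The stochastic shape model}

\begin{Definition}
For $k\in[n]$ and $s\ge1$, the class $\Theta_{s,k}$ consists of the matrices
\[
\theta_{ij}=Q_{u(z_i,z_j)},\qquad i\ne j,
\]
where $z\in[k]^n$ assigns nodes to blocks, the symmetric map $u:[k]^2\to[s]$ assigns tiles to shapes, and $Q\in[0,1]^s$. If $n=hk$ for an integer $h\ge2$, then $\Theta^{=}_{s,k}$ is the subclass in which every block has $h$ nodes.
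\end{Definition}

\citet{VO} first allow all labellings and then assume a common block size $h>1$, so we treat both classes. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These are universal for shape models and depend only on $\alpha$ and $M$ for graphons.

\begin{Theorem}\label{thm:ssm}
Let $k\in[n]$ and $s\ge2$, and let $\Theta$ be $\Theta_{s,k}$ or $\Theta^=_{s,k}$. Then
\begin{equation}\label{rate}
\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\,\ell(\hat\theta,\theta)\asymp\frac{k^2}{n^2}+\frac{\log k}{n}.
\end{equation}
In particular, if $2\le s\le k^2$ and $n>k^2-s$, then
\begin{equation}\label{VOrate}
\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\,\ell(\hat\theta,\theta)\asymp\frac{s}{n^2}+\frac{\log\max(k,s)}{n}.
\end{equation}
\end{Theorem}

Formula \eqref{VOrate} is Theorem 2.2 of \citet{VO}. It follows from \eqref{rate} because its hypotheses give $k\ge2$, $s\le k^2<s+n$ and $\log k\le\log\max(k,s)\le2\log k$.

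\begin{Remark}
The original statement allows every $s\in[n^2]$ with $n>k^2-s$, although its proof uses $k\le s\le k^2$. The values of $s$ outside $[2,k^2]$ are degenerate, and \eqref{rate} settles them too. For $s=1$ the class consists of the constant matrices, as it does for $k=1$, so the rate is $n^{-2}$. Thus \eqref{VOrate} holds for $s=k=1$ and fails for $s=1$, $k=2$. For $s>k^2$ the additional shapes are empty and the rate stops growing with $s$, so \eqref{VOrate} fails, for instance, for $k=2$, $s=n^2$. The upper bound in \eqref{VOrate} holds in all these cases.
\end{Remark}

\begin{Theorem}\label{thm:holder}
For all $\alpha,M>0$,
\[
\inf_{\hat\theta}\sup_{f\in\mathcal H(\alpha,M)}\E\,\ell(\hat\theta,\theta)\asymp n^{-2\alpha/(\alpha+1)}+\frac{\log n}{n},
\]
where $\E$ averages over both $A$ and $\xi$.
\end{Theorem}

\section{Estimation and performance}

\subsection{Methodology}

We use the estimator of \citet{VO}, namely any minimizer $\hat\theta$ of $\|A-\eta\|$ over $\eta\in\Theta$, where $\Theta$ is $\Theta_{s,k}$ or $\Theta^=_{s,k}$. Shape assignments need not be counted, because for a fixed $z$ they all give matrices in one subspace of dimension at most $k^2$. This leads to the following oracle inequality, proved in Appendix \ref{app:aux}.

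\begin{Lemma}\label{lem:oracle}
Fix any probability matrix $\theta$ and any $\theta^*\in\Theta$. Then $\|\hat\theta-\theta\|\le3\|\theta^*-\theta\|+2Z$ for a random variable $Z$ with $\E e^{Z^2}\le e^{k^2+n\log k}$. Consequently,
\[
\E\,\ell(\hat\theta,\theta)\le18\,\ell(\theta^*,\theta)+16\Big(\frac{k^2}{n^2}+\frac{\log k}{n}\Big).
\]
\end{Lemma}

The lemma also gives high-probability bounds, since by Markov's inequality $Z^2\le k^2+n\log k+t$ with probability at least $1-e^{-t}$.

\subsection{Rates of convergence}

\textit{A lower bound for one edge variable.} An entry is hard to estimate if it can be changed without changing the prior or many other entries.

\begin{Definition}
Let $S=(S_e)$ be a random array of signs and let $D\ge1$. A pair $e$ \emph{can be flipped at cost $D$} if $S$ can be coupled with an array $S'$ of the same law so that $\Prob(S'_e\ne S_e)\ge1/2$ and the expected number of pairs at which $S$ and $S'$ differ is at most $D$.
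\end{Definition}

\begin{Lemma}\label{lem:flip}
Fix $v\in[0,1]^n$ and $\delta>0$ with $\delta^2\le1/(32D)$, and draw $\theta$ from the prior
\begin{equation}\label{prior}
\theta_{ij}=\tfrac12+\delta\,v_iv_jS_{ij}.
\end{equation}
If $\{i,j\}$ can be flipped at cost $D$, then every estimator satisfies
\[
\E(\hat\theta_{ij}-\theta_{ij})^2\ge\tfrac14\,\delta^2v_i^2v_j^2 .
\]
\end{Lemma}

The proof is in Appendix \ref{app:aux}. The weights $v_i$ are needed only for smooth graphons. We apply the lemma to two arrays, whose costs are counted in Appendix \ref{app:shape}.

\begin{Lemma}\label{lem:priors}
Let $z_1,\dots,z_n$ be independent and uniform on a set of $k$ labels, and let $S_{ij}=B(z_i,z_j)$.
\begin{enumerate}
\item[(a)] Suppose that $k\le n$ and that the symmetric matrix $B$ is independent of $z$, with independent uniform signs on and above its diagonal. Then every pair can be flipped at cost $4n^2/k^2$.
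\item[(b)] Suppose that $k=m2^m$ with $m\in[n]$, that the labels are the elements of $\{-1,1\}^m\times[m]$, and that
\[
B\big((x,a),(y,b)\big)=x(b)\,y(a).
\]
Then every pair can be flipped at cost $2n/m$.
\end{enumerate}
\end{Lemma}

\textit{Stochastic shape models.} These lemmas give the first theorem directly.

\begin{proof}[Proof of Theorem \ref{thm:ssm}]
The upper bound is Lemma \ref{lem:oracle} with $\theta^*=\theta$.

For the lower bound, take $v_i=1$ and $\delta^2=1/(32D)$ in \eqref{prior}. If $S$ comes from Lemma \ref{lem:priors} with at most $k$ labels, then $\theta\in\Theta_{2,k}\subseteq\Theta_{s,k}$. The maximal risk is at least the risk averaged over the prior. Summing Lemma \ref{lem:flip} over the pairs therefore gives
\[
\sup_{\theta\in\Theta_{s,k}}\E\,\ell(\hat\theta,\theta)\ge\frac{n(n-1)}{n^2}\cdot\frac{\delta^2}{4}\ge\frac1{256D}.
\]
Part (a) yields the term $k^2/n^2$. If $k\ge2$, apply part (b) with the largest $m$ such that $m2^m\le k$. Since $k<(m+1)2^{m+1}\le8^m$, this yields the term $(\log k)/n$. The larger of the two terms is at least half their sum, which proves \eqref{rate} for $\Theta_{s,k}$. For $\Theta^=_{s,k}$, one exchanges two labels instead of changing one; see Appendix \ref{app:equal}.
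\end{proof}

\textit{H\"older-smooth graphons.} Theorem \ref{thm:holder} follows from the same lemmas. For the upper bound, we sample $f$ on a grid and round its values, so that the shapes are level sets. For the lower bound, we multiply each tile of $B$ by a smooth bump, which produces exactly the prior \eqref{prior}. Appendix \ref{app:holder} contains both calculations.

\section{Conclusion}

Each term of the minimax rate corresponds to a family of signs that the data cannot determine. There are about $k^2$ such signs in the tiles and about $n\log k$ in the labels, and each costs a constant in total squared error. Both families are already present with two shapes. Merging tiles into $s\ge2$ shapes thus reduces the number of continuous parameters, but at a fixed resolution $k$ it does not improve the worst-case rate.

\appendix

\section{Auxiliary results and oracle inequality}\label{app:aux}

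\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Put $W=A-\theta$. For $z\in[k]^n$, let $P_z$ be the orthogonal projection onto the span of $\theta^*$ and the matrices that are constant on the tiles of $z$. Its rank is at most $k^2+1\le2k^2$. Let $Z=\max_z\|P_zW\|$.

The difference $\Delta=\hat\theta-\theta^*$ lies in the range of some $P_z$. Expanding $\|A-\hat\theta\|^2\le\|A-\theta^*\|^2$ gives
\[
\|\Delta\|^2\le2\langle\Delta,\,W+\theta-\theta^*\rangle\le2\|\Delta\|\big(Z+\|\theta-\theta^*\|\big),
\]
and hence $\|\hat\theta-\theta\|\le3\|\theta^*-\theta\|+2Z$.

The coordinates of $W$ are independent and centred, and each lies in an interval of length one. Hoeffding's lemma \citep{Hoeffding} therefore gives $\E e^{\langle w,W\rangle}\le e^{\|w\|^2/8}$ for every fixed $w$. With an independent standard Gaussian vector $G$,
\[
\E e^{\|P_zW\|^2}=\E e^{\sqrt2\langle P_zG,W\rangle}\le\E e^{\|P_zG\|^2/4}=2^{\operatorname{rank}(P_z)/2}\le e^{k^2}.
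\]
Summing over the $k^n$ labellings bounds $\E e^{Z^2}$ as claimed. Jensen's inequality then gives $\E Z^2\le k^2+n\log k$, and the risk bound follows from $(3a+2b)^2\le18a^2+8b^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flip}]
First fix two matrices $\theta,\theta'$ whose coordinates lie in $[1/4,3/4]$, and let $p,p'$ be the corresponding probability mass functions of $A$. For $a,b\in[1/4,3/4]$,
\begin{align*}
\sqrt{ab}+\sqrt{(1-a)(1-b)}
&=1-\tfrac12(\sqrt a-\sqrt b)^2-\tfrac12(\sqrt{1-a}-\sqrt{1-b})^2\\
&\ge1-(a-b)^2,
\end{align*}
because the square root is $1$-Lipschitz on $[1/4,1]$. Multiplying over the pairs, the affinity $\rho=\sum_A\sqrt{p(A)p'(A)}$ is at least $1-\|\theta-\theta'\|^2$. Thus $\rho^2\ge2\rho-1\ge1-2\|\theta-\theta'\|^2$.

Let $e=\{i,j\}$ and $R(\theta)=\sum_A(\hat\theta_e-\theta_e)^2p(A)$. By the triangle and Cauchy--Schwarz inequalities,
\[
|\theta_e-\theta'_e|\,\rho\le\sum_A\big(|\hat\theta_e-\theta_e|+|\hat\theta_e-\theta'_e|\big)\sqrt{p(A)p'(A)}\le\sqrt{R(\theta)}+\sqrt{R(\theta')}.
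\]
Squaring gives
\begin{equation}\label{twopoint}
\frac{R(\theta)+R(\theta')}2\ge\frac{(\theta_e-\theta'_e)^2}{4}\big(1-2\|\theta-\theta'\|^2\big).
\end{equation}

Now build $\theta,\theta'$ from $S,S'$ by \eqref{prior}. Their coordinates lie in $[1/4,3/4]$, they have the same law, and $\E\|\theta-\theta'\|^2\le4\delta^2D\le1/8$. Also $(\theta_e-\theta'_e)^2/4=\delta^2v_i^2v_j^2\,\mathbf 1\{S_e\ne S'_e\}$. Taking expectations in \eqref{twopoint},
\[
\E R(\theta)\ge\delta^2v_i^2v_j^2\Big(\Prob(S_e\ne S'_e)-2\,\E\|\theta-\theta'\|^2\Big)\ge\tfrac14\,\delta^2v_i^2v_j^2.\qedhere
\]
\end{proof}

\section{Stochastic shape priors}\label{app:shape}

\subsection{Independent labels}

\begin{proof}[Proof of Lemma \ref{lem:priors}]
By symmetry it suffices to flip $\{1,2\}$.

(a) Reverse the sign of $B$ on the unordered tile $\{z_1,z_2\}$. This preserves the law of $B$ given $z$, and it reverses $S_{12}$. Another pair lies in the same tile with probability $1/k$ if it meets $\{1,2\}$, and with probability at most $2/k^2$ otherwise. The expected number of changes is at most $1+2n/k+n^2/k^2\le4n^2/k^2$.

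(b) Write $z_i=(x^i,a_i)$ and reverse the sign $x^1(a_2)$. This preserves the law of the strings given the pointers. The pairs that change are exactly the $\{1,j\}$ with $j\ne1$ and $a_j=a_2$. They include $\{1,2\}$, and their expected number is $1+(n-2)/m\le2n/m$.
\end{proof}

\subsection{Blocks of equal size}\label{app:equal}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:ssm} for $\Theta^=_{s,k}$]
Let $n=hk$ with $h\ge2$. We again use \eqref{prior} with $v_i=1$ and $\delta^2=1/(32D)$. In construction (a), fix any $z$ with equal blocks. Reversing one tile changes at most $h^2$ pairs, so Lemma \ref{lem:flip} gives the term $k^2/n^2$.

For the other term, let $k\ge2$ and let $m$ again be maximal with $m2^m\le k$. Put $q=\lfloor k/(m2^m)\rfloor$ and $n'=qh\,m2^m$, so that $n/2\le n'\le n$. Assign labels $(x^i,a_i)$ to the first $n'$ nodes uniformly at random, subject to each label being used $qh$ times. Define $S$ as in construction (b) among these nodes, and set $S_e=1$ on all other pairs. Split each label class, and also the set of remaining nodes, into blocks of size $h$. This shows that $\theta\in\Theta^=_{2,k}$.

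To flip $\{1,2\}$, consider the label obtained from $(x^1,a_1)$ by reversing $x^1(a_2)$. Choose $J$ uniformly among the $qh$ nodes with that label, and exchange the labels of $1$ and $J$. No pointer changes, so the exchange is an involution of the set of possible pairs (assignment, $J$). The distribution on this set is uniform, and is therefore preserved. The sign $S_{12}$ is reversed unless $J=2$, which has probability at most $1/(qh)\le1/2$. Every pair that changes joins $1$ or $J$ to one of the $n'/m$ nodes with pointer $a_2$.

By symmetry, every pair in $[n']$ can be flipped at cost $2n/m$. Since $n'(n'-1)\ge n^2/8$, summing Lemma \ref{lem:flip} over these pairs gives a risk $\gtrsim m/n\gtrsim(\log k)/n$.
\end{proof}

\section{Graphon estimation}\label{app:holder}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
For a given $k$, write $z_i=\lceil k\xi_i\rceil$. These labels are independent and uniform on $[k]$.

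\textit{Upper bound.} Let $\gamma=\min(\alpha,1)$, so that $f$ is $\gamma$-H\"older with constant $\sqrt2M$. Take $k=\lceil n^{1/(\gamma+1)}\rceil$ and any integer $s\ge n^{\gamma/(\gamma+1)}$. Define $\theta^*_{ij}$ by rounding $f(z_i/k,z_j/k)$ up to the nearest point of $\{1/s,2/s,\dots,1\}$. Then $\theta^*\in\Theta_{s,k}$ and
\[
|\theta^*_{ij}-\theta_{ij}|\le2Mk^{-\gamma}+s^{-1}\le(2M+1)\,n^{-\gamma/(\gamma+1)}.
\]
Lemma \ref{lem:oracle}, applied conditionally on $\xi$, gives $\E\,\ell(\hat\theta,\theta)\lesssim n^{-2\gamma/(\gamma+1)}+(\log n)/n$. This is the stated rate, because for $\alpha\ge1$ both expressions are of order $(\log n)/n$.

\textit{Lower bound.} Fix a nonzero smooth function $\phi:\mathbb R\to[0,1]$ with compact support in $(0,1)$. For a symmetric $k\times k$ sign matrix $B$, put
\[
f_B(x,y)=\tfrac12+\delta\sum_{a,b\in[k]}B(a,b)\,\phi(kx-a+1)\,\phi(ky-b+1).
\]
The summands have disjoint supports. Hence the partial derivatives of $f_B-1/2$ of order $j$ are $\lesssim\delta k^j$ in absolute value, for $0\le j\le r+1$. Over a distance $t$, those of order $r$ therefore vary by $\lesssim\delta k^r\min(1,kt)\le\delta k^\alpha t^{\alpha-r}$. It follows that $f_B\in\mathcal H(\alpha,M)$ whenever $\delta\le\min(1/4,ck^{-\alpha})$, for some $c=c(\alpha,M)>0$.

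The matrix $\theta_{ij}=f_B(\xi_i,\xi_j)$ has the form \eqref{prior}, with $S_{ij}=B(z_i,z_j)$ and $v_i=\phi(k\xi_i-z_i+1)$. The $v_i$ are independent of one another and of $(z,B)$, and $\E v_i^2=\int\phi^2>0$. Take $B$ and $D$ from either part of Lemma \ref{lem:priors}, and set $\delta^2=\min\{c^2k^{-2\alpha},1/(32D)\}$. Apply Lemma \ref{lem:flip} conditionally on $v$, average over $v$, and sum over the pairs. This gives
\[
\sup_{f\in\mathcal H(\alpha,M)}\E\,\ell(\hat\theta,\theta)\ge\frac{\delta^2}8\Big(\int\phi^2\Big)^2\gtrsim\min\Big(k^{-2\alpha},\frac1D\Big).
\]
In part (a), choose $k=\lceil n^{1/(\alpha+1)}\rceil\le n$. Both terms in the minimum are then of order $n^{-2\alpha/(\alpha+1)}$. In part (b), choose $m=\lceil(\log_2n)/(8\alpha+1)\rceil\le n$. Then $k=m2^m\le4^m$ satisfies $k^{2\alpha}\le16^\alpha\sqrt n$, so the minimum is $\gtrsim\min(n^{-1/2},m/n)\gtrsim(\log n)/n$. Taking the larger of the two bounds completes the proof.
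\end{proof}

\end{document}
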